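# Identification and Density Estimation Under Informative Censoring With Short Memory: the ARMA Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe one stationary sequence of right censored lifetimes. The censoring of a subject may depend on its own lifetime, on the other lifetimes and on the other censoring times. We assume that every finite set of subjects can escape censoring, and that remote subjects have a uniformly summable influence on the log probability of escaping it. For ergodic Gaussian copula lifetimes with any continuous marginal, we prove that the lifetime law is identified under all such mechanisms if and only if the Gaussian sequence is not ARMA. Competing lifetime laws need only be stationary. Sufficiency extends to causal invertible linear processes whose innovation density is positive and has a nonvanishing Fourier transform. For conditionally independent censoring times that depend on finitely many lifetimes, we give a necessary and sufficient condition for all ergodic lifetimes without ties. Finally, under polynomial β-mixing and regularity conditions on the density and the censoring, we construct a density estimator that converges uniformly, almost surely, whenever the lifetime law is identified.

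**Keywords:** Censored Data, Informative Censoring, Identifiability, Density Function, β-mixing, ARMA Sequence

## 1. Introduction

Let $T=(T_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of positive lifetimes, with distribution function $F$ and, when it exists, density $f$. Its mixing coefficient $\beta(n)$ is the total variation distance between the joint law of $(T_i)_{i\le0}$ and $(T_i)_{i\ge n}$ and the product of their laws. Under right censoring by times $C_i$, the data are

$$Y_i=\min(T_i,C_i),\qquad \delta_i=\mathbb 1_{\{T_i\le C_i\}}.\tag{1}$$

Mar, Diouf and Deme [12] study the almost sure uniform convergence of a recursive kernel estimator of $f$, with Kaplan–Meier weights [10], when $\beta(n)$ decreases polynomially. Their motive is that independence is often unrealistic. Like earlier authors [3], however, they give it up only for the lifetimes: the $C_i$ remain i.i.d. and independent of $T$. Yet a cause that links successive lifetimes, such as the air pollution in their example, may also drive withdrawals. We ask when independence can be given up for the censoring as well.

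For independent subjects it cannot, by the theorem of Tsiatis [16]. Known remedies include a specified copula between lifetime and censoring time [19], parametric models [4], covariates [8, 15] and proxies [18].

The closest work concerns missing data. D'Haultfœuille [5] uses a variable that is related to the outcome but excluded from the selection mechanism. Li, Miao, Shpitser and Tchetgen Tchetgen [11] let the other, partly observed, outcomes play this role; see also [6]. They assume that each missingness indicator is conditionally independent of all the other outcomes, and obtain identification from a completeness condition on the complete cases.

Here no lifetime is excluded from the censoring mechanism of any subject. We only require that influence fade with distance. For ergodic Gaussian copula lifetimes, and mechanisms under which every finite set of subjects can escape censoring, the answer is exact.

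| The censoring time of a subject may depend on | Identification fails exactly for |
|---|---|
| its own lifetime | i.i.d. sequences |
| the lifetimes within an unknown finite distance | AR($p$) sequences |
| all lifetimes and the other censoring times, with short memory | ARMA($p,q$) sequences |

The first line is essentially contained in [11, 16]. To our knowledge the other two are new. Gaussian ARMA sequences are geometrically β-mixing [13], so in this family slower mixing guarantees identification.

We borrow from [5, 11] the idea of comparing complete records with records that have a hole. Our difficulty is that the probability of observing a window depends on lifetimes outside it, so inverse probability weights are not observable. We handle this with a weak compactness argument and a bounded distortion argument of the kind used for Gibbs measures [2]. The counterexamples use the marker method of symbolic dynamics [9], and the estimator is of minimum distance type [17]. No result of [12] is used.

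## 2. Hypotheses and Main Results

Let $\Omega=(0,\infty)^{\mathbb Z}$, $(\sigma t)_j=t_{j+1}$, $I_k=\{-k,\dots,k\}$ and $\mathcal F_I=\sigma(T_i,\ i\in I)$. A measurable function on $\Omega$ is *local* if it depends on finitely many coordinates. A *model* is a pair $(P,\kappa)$ satisfying the following hypothesis.

**M.** The law $P$ of $T$ is stationary. Given $T=t$, the sequence $C\in[0,\infty]^{\mathbb Z}$ has law $\kappa(t,\cdot)$, where the kernel $\kappa$ commutes with the shift. For all $t$ and all finite $I$,

$$\pi_I(t):=\kappa(t,\{c:\ c_i\ge t_i\text{ for all }i\in I\})>0.$$

For finite $J\not\ni0$, put $p_J=\pi_{J\cup\{0\}}/\pi_J$. This is the probability that subject $0$ is uncensored, given the lifetimes and given that the subjects in $J$ are uncensored. The memory of the mechanism is measured by

$$\psi(k)=\sup\left\{|\log p_J(t)-\log p_{J'}(t')|:\ J\cap I_k=J'\cap I_k,\ t_{I_k}=t'_{I_k}\right\}.\tag{2}$$

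We consider three increasing classes of mechanisms.

**C₀.** Given $T$, the $C_i$ are independent, and the law of $C_i$ depends only on $T_i$.

**C₁.** Given $T$, the $C_i$ are independent, and for some $m$ the law of $C_i$ depends only on $T_{i-m},\dots,T_{i+m}$.

**C₂** (short memory). For some $m$, $\sum_{k\ge m}\psi(k)<\infty$.

Two models are *equivalent* if they give the same law to $(Y_i,\delta_i)_{i\in\mathbb Z}$. We say that $P$ is *identified under* $\mathbf C_e$ if, for all $\kappa,\kappa'$ satisfying $\mathbf C_e$ and every stationary $P'$, the equivalence of $(P,\kappa)$ and $(P',\kappa')$ implies $P'=P$. Thus neither $m$ nor the form of the lifetime law is assumed known.

In the next two hypotheses, $T_i=\Psi(X_i)$ for a strictly increasing $\Psi:\mathbb R\to(0,\infty)$. This allows any continuous $F$.

**N.** $X$ is a stationary ergodic Gaussian sequence with standard normal marginals.

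**L.** $X_i=\sum_{j\ge0}a_j\varepsilon_{i-j}$, where $a_0=1$ and the series converges a.s. The $\varepsilon_i$ are i.i.d., with an everywhere positive density $g$ whose Fourier transform has no zero. Each $\varepsilon_i$ is a measurable function of $(X_j)_{j\le i}$.

*Theorem 2.1.* Assume **N**.

(i) $P$ is identified under **C₀** if and only if $X$ is not i.i.d.

(ii) $P$ is identified under **C₁** if and only if $X$ is not AR($p$) for any $p\ge0$.

(iii) $P$ is identified under **C₂** if and only if $X$ is not ARMA($p,q$) for any $p,q\ge0$.

In each excluded case, take any i.i.d. censoring that is independent of $T$, satisfies **M** and censors with positive probability. Then there is an equivalent model, in the class concerned, with a different $F$. Its lifetimes are a finite-window function of $T$ and independent i.i.d. noise, so they are also geometrically β-mixing.

*Theorem 2.2.* Assume **L**. If $\sum_ja_jz^j$ is not a rational series, then $P$ is identified under **C₂**.

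For **C₁** no model for the lifetimes is needed. Call $P$ *locally complete* if every integrable local function $\Phi$ that is bounded below and satisfies $\mathbb E[\Phi\mid T_j,\ j\ne0]=0$ vanishes a.s.

*Theorem 2.3.* Let $P$ be ergodic, with $\mathbb P(T_0=T_k)=0$ for $k\neq0$. Then $P$ is identified under **C₁** if and only if it is locally complete. If it is not, the two equivalent models can be chosen with different $F$.

For estimation we use three further hypotheses, whose constants are all unknown.

**D₁.** The density $f$ is bounded and Hölder continuous on $(0,\infty)$, and $\mathbb ET_0^2<\infty$.

**D₂.** $\beta(n)=\mathcal O(n^{-\nu})$ for some $\nu>0$.

**D₃.** For some integer $M\geq 1$, we have $\psi(k)\le Mk^{-1-1/M}$ for $k\ge M$, and for all $J,t,t'$,

$$|p_J(t)-p_J(t')|\le M\sup_j|t_j-t'_j|^{1/M},\qquad p_J(t)\ge\exp\Big\{-M\big(1+\max_{|j|\le M}t_j\big)^M\Big\}.$$

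*Theorem 2.4.* Fix $e\in\{0,1,2\}$. There is an estimator $\hat f_n$, depending only on $e$ and $(Y_i,\delta_i)_{1\le i\le n}$, such that

$$\sup_{t>0}|\hat f_n(t)-f(t)|\longrightarrow0\quad\text{a.s.}\tag{3}$$

in every model satisfying $\mathbf C_e$ and **D₁**–**D₃** whose lifetime law is identified under $\mathbf C_e$.

For example, under **N** take the correlations $(1+|k|)^{-a}$ with $a>1$. This sequence is not ARMA. By convexity its spectral density is bounded below. The squared canonical correlations across a gap $n$ therefore sum to $\mathcal O(n^{2-2a})$, and Pinsker's inequality gives **D₂** with $\nu=a-1$.

The results have three limits. Hypothesis **M** excludes an end of follow-up that the lifetimes can exceed. The coefficient (2) is uniform in $t$, and the proof under **C₂** uses this at extreme values of remote lifetimes. The estimator in (3) is not recursive, and we claim no rate for it.

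The following proposition supplies examples.

*Proposition 2.1.* (a) Let $C_i=\Gamma(T_{i-m},\dots,T_{i+m},V_i)$, where $\Gamma$ is measurable and $V$ is a stationary Markov chain independent of $T$. Suppose that the transition density of $V$, relative to its marginal law, lies in $[\epsilon,1/\epsilon]$ for some $\epsilon>0$. If **M** holds, so does **C₂**.

(b) Suppose that $\Xi(T_k)=H_k+\varepsilon_k$ for a measurable $\Xi$, where $H_k$ is a function of $(T_j)_{j<k}$. Suppose that $\varepsilon_k$ is independent of $(T_j)_{j<k}$ and that its characteristic function is nonzero on a dense set. If, for infinitely many $k\ge1$, $T_0$ is a function of $H_k$ and $(T_j)_{j<k,\,j\ne0}$, then $P$ is locally complete.

(c) A Markov chain of finite order with joint densities is never locally complete.

Part (b) covers AR($\infty$) sequences with such innovations and infinitely many nonzero coefficients. With $\Xi=\log$, it covers the exponential and Weibull ACD(1,1) duration models [7] with positive parameters.

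The theorems rest on four lemmas. Let $t^{(k)}$ be $t$ with its coordinates outside $I_k$ replaced by $1$. A positive measurable function $v$ is *quasilocal* if $\sup_t|\log v(t)-\log v(t^{(k)})|\to0$. For finite $\Lambda$, put

$$q_\Lambda=\lim_{N\to\infty}\pi_{I_N}/\pi_{I_N\setminus\Lambda}.\tag{4}$$

Primes refer to a second model.

*Lemma 2.1.* Let two equivalent models satisfy **C₂**, and let $\Lambda$ be finite and nonempty. Then $q_\Lambda$ and $q'_\Lambda$ exist and are quasilocal. There is a bounded quasilocal $v$ such that, with $v'=v\,q_\Lambda/q'_\Lambda$,

$$\mathbb E[v\mid\mathcal F_{\Lambda^c}]=\mathbb E[v'\mid\mathcal F_{\Lambda^c}]\qquad P\text{-a.s.}\tag{5}$$

Under **C₁**, $v$ and $v'$ are local. Under **C₀**, with $\Lambda=\{0\}$, one can take $v=1$.

*Lemma 2.2.* Let two equivalent models satisfy **C₂**. If $P$ is ergodic and $q_{I_N}=q'_{I_N}$ $P$-a.s. for every $N$, then $P'=P$.

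Under **N**, we say that a finite sum $Z=\sum z_jX_j$, with real coefficients not all zero, is *confined to* $\Lambda$ if $\operatorname{Cov}(Z,X_k)=0$ for all $k\notin\Lambda$.

*Lemma 2.3.* Let $\Lambda$ be finite and nonempty. Assume either the hypotheses of Theorem 2.2, or **N** with no sum confined to $\Lambda$. If $v,v'$ are quasilocal, $v$ is bounded and (5) holds, then $v=v'$ a.s.

*Lemma 2.4.* Let $\kappa$ be i.i.d. censoring with law $G$, independent of $T$ and satisfying **M**, and let $G([0,\theta])>0$. Let $\emptyset\ne\Lambda\subset I_r\subset I_R$. Suppose that $\Phi\ge-1/2$ is an integrable function of $t_{I_R}$ such that

1. $\mathbb E[\Phi\mid\mathcal F_{\Lambda^c}]=0$;
2. $\Phi\cdot(\Phi\circ\sigma^d)\equiv0$ for $0<|d|\le R+r$;
3. $\Phi(t)=0$ unless $t_j>\theta$ for all $j\in\Lambda$.

Put $\alpha=G([0,\theta])^{|\Lambda|}$. Then there is an equivalent model satisfying **C₂** in which, for bounded measurable $\varphi$,

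$$\mathbb E'\varphi(T_0)=\mathbb E\varphi(T_0)+\alpha\sum_{j\in\Lambda}\mathbb E[\Phi\,\varphi(T_j)].\tag{6}$$

It satisfies **C₁** if $\Lambda=\{0\}$, and **C₀** if $R=0$.

## 3. Proofs

### 3.1. Proof of Lemma 2.1

Equivalent models have the same complete-case measures. That is, for finite $I$ and $u\ge0$,

$$\mathbb E[u(T_I)\pi_I]=\mathbb E\Big[u(Y_I)\prod_{i\in I}\delta_i\Big]=\mathbb E'[u(T_I)\pi'_I].\tag{7}$$

Let $\psi$ denote the larger of the two memory coefficients, and choose $m$ valid for both models. For $i\notin J$ put $p^i_J=\pi_{J\cup\{i\}}/\pi_J\le1$. Its logarithm changes by at most $\psi(k)$ when $(J,t)$ is altered outside $i+I_k$.

*A distortion bound.* Let $\underline p(t)$ be the minimum of $e^{-\psi(m)}p_J(t^{(m)})$ over $J\subset I_m\setminus\{0\}$ and over both models. It is positive and local, and $p^i_J\ge\underline p\circ\sigma^i$ for all $J$. Set

$$K=\exp\Big(2\sum_{k\ge m}\psi(k)\Big),\qquad b_N=\prod_{N-m<|i|\le N}\underline p\circ\sigma^i .$$

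The product $b_N$ has $2m$ factors, so the family $(1/b_N)$ is tight under every stationary law. For $N\ge m$, $D\subset I_N$ and finite sets $J_i\not\ni i$, in either model,

$$\frac{b_N(t)}K\le\frac{\prod_{i\in D}p^i_{J_i}(t)}{\prod_{i\in D\cap I_{N-m}}p^i_{J_i\cap I_N}(t^{(N)})}\le K.\tag{8}$$

Indeed, a site with $|i|\le N-m$ contributes a factor between $e^{-\psi(N-|i|)}$ and $e^{\psi(N-|i|)}$. Any other site contributes a factor between $\underline p(\sigma^it)$ and $1$.

*Construction of $v$.* Choose the least $r$ with $\Lambda\subset I_r$, and put $R=r+m$. The ratio in (4) is a product of factors $p^i_J$ with $i\in\Lambda$. Its logarithm changes by at most $|\Lambda|\psi(N-r)$ when $N$ is increased, or when $t$ is replaced by $t^{(N)}$. The convergence in (4) is therefore uniform on the logarithmic scale, and the limit is quasilocal.

Add the sites outside $I_R$ one at a time, in order of increasing $|i|$. This gives

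$$\pi_{I_N\setminus\Lambda}=\pi_{I_R\setminus\Lambda}\prod_{R<|i|\le N}p^i_{J_i},$$

with sets $J_i$ that do not depend on $N$. Let $t^\circ$ be $t$ with its coordinates in $\Lambda$ replaced by $1$. Then $\pi_{I_N\setminus\Lambda}=v_ND_N$, where

$$D_N(t)=\prod_{R<|i|\le N}p^i_{J_i}(t^\circ),\qquad v_N(t)=\pi_{I_R\setminus\Lambda}(t)\prod_{R<|i|\le N}\frac{p^i_{J_i}(t)}{p^i_{J_i}(t^\circ)}.$$

The logarithm of the $i$th ratio is at most $\psi(|i|-r-1)$ in absolute value. Hence $\log v_N$ converges uniformly to $\log v$, with $0<v\le K$. Each $v_N$ is quasilocal, so $v$ is quasilocal. Under **C₁** the ratios equal $1$ and $q_\Lambda=\pi_\Lambda$. This proves the last two assertions of the lemma, taking $m=0$ under **C₀**.

*Proof of (5).* Write $\approx$ for equality up to a factor that tends to $1$ as $N\to\infty$, uniformly in the test function. Let $u\ge0$ be a function of $t_{I_N\setminus\Lambda}$. Applying (7) to $I_N\setminus\Lambda$ and then to $I_N$, we get

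$$\begin{aligned}\mathbb E[u\,\pi_{I_N\setminus\Lambda}]&=\mathbb E'[u\,\pi'_{I_N\setminus\Lambda}]\approx\mathbb E'\Big[\frac{u\,\pi'_{I_N}}{q'_\Lambda(T^{(N)})}\Big]\\&=\mathbb E\Big[\frac{u\,\pi_{I_N}}{q'_\Lambda(T^{(N)})}\Big]\approx\mathbb E\Big[u\,\pi_{I_N\setminus\Lambda}\frac{q_\Lambda}{q'_\Lambda}\Big].\end{aligned}$$

Let $N\ge R+m$, so that $b_N(t^\circ)=b_N(t)$. By (8) at $t^\circ$, there is a positive function $d_N$ of $t_{I_N\setminus\Lambda}$ such that $B_N=D_N/d_N$ lies between $b_N/K$ and $K$. Taking $u=\mathbb 1_A/d_N$ gives

$$\mathbb E[\mathbb 1_AB_Nv]\approx\mathbb E[\mathbb 1_AB_Nv'],\qquad A\in\mathcal F_{I_N\setminus\Lambda}.\tag{9}$$

The $B_N$ are bounded and $\mathcal F_{\Lambda^c}$-measurable. Along a subsequence they converge weak-* in $L^\infty(P)$ to an $\mathcal F_{\Lambda^c}$-measurable $B$. For any event $A$ and $\eta>0$,

$$\mathbb E[\mathbb 1_AB_N]\ge\eta\,\{P(A)-P(B_N<\eta)\}.$$

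Tightness of $(1/b_N)$ therefore gives $B>0$ a.s.

Pass to the limit in (9), truncating $v'$ from above and then removing the truncation. We obtain $\mathbb E[\mathbb 1_ABv']\le\mathbb E[\mathbb 1_ABv]$ for cylinder sets $A\in\mathcal F_{\Lambda^c}$, hence for all $A\in\mathcal F_{\Lambda^c}$. Since $B>0$,

$$\mathbb E[v'\mid\mathcal F_{\Lambda^c}]\le\mathbb E[v\mid\mathcal F_{\Lambda^c}]\le K .$$

Thus $v'$ is integrable. We may now pass to the limit in (9) without truncation, which gives (5). ∎

### 3.2. Proof of Lemma 2.2

Let $N\ge m$ and $J_i=\{j\in I_N:j<i\}$. Then

$$\pi_{I_N}=\prod_{i\in I_N}p^i_{J_i},\qquad q_{I_N}=\lim_{L\to\infty}\prod_{i\in I_N}p^i_{J_i\cup(I_L\setminus I_N)}.$$

These products have the same denominator in (8), a function $w_N$ of $t_{I_N}$. Hence the four ratios

$$\pi_{I_N}/w_N,\qquad q_{I_N}/w_N,\qquad\pi'_{I_N}/w'_N,\qquad q'_{I_N}/w'_N$$

lie in $[b_N/K,K]$. The hypothesis gives $b_Nw_N\le K^2w'_N$ $P$-a.s. This inequality involves finitely many coordinates. By (7) and positivity, corresponding finite-dimensional marginals of $P$ and $P'$ have the same null sets. So it also holds $P'$-a.s.

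Fix $\eta>0$ and put $E=\{\eta w_N\le K^2w'_N\}\in\mathcal F_{I_N}$. For $A\in\mathcal F_{I_N}$, (7) gives

$$P'(A\cap\{b_N\ge\eta\})\le\frac K\eta\,\mathbb E'\Big[\mathbb 1_{A\cap E}\frac{\pi'_{I_N}}{w'_N}\Big]=\frac K\eta\,\mathbb E\Big[\mathbb 1_{A\cap E}\frac{\pi_{I_N}}{w'_N}\Big]\le\frac{K^4}{\eta^2}P(A).$$

Consequently

$$P'(A)\le K^4\eta^{-2}P(A)+\sup_NP'(b_N<\eta)$$

for all cylinder sets, and hence for all measurable sets. The last term tends to $0$ with $\eta$, so $P'\ll P$. A stationary law that is absolutely continuous with respect to an ergodic law equals it. ∎

### 3.3. Proof of Lemma 2.3

We regard functions of $T$ as functions of $X$. For $I_k\supset\Lambda$, write $X_{I_k}=(W,X_\Lambda)$. In both cases this vector has a positive density. Under **N**, this is because the spectral measure of an ergodic Gaussian sequence has no atoms. Under **L**, it follows from the representation used below.

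*Step 1.* We find a random vector $\xi\in\mathbb R^\Lambda$, whose law does not depend on $k$ and whose characteristic function has no zero, with the following property. For Borel functions $u,u'\ge0$ of $X_{I_k}$, the inequality $\mathbb E[u\mid\mathcal F_{\Lambda^c}]\le\mathbb E[u'\mid\mathcal F_{\Lambda^c}]$ implies

$$\mathbb Eu(w,y+\xi)\le\mathbb Eu'(w,y+\xi)\quad\text{for Lebesgue almost all }(w,y).\tag{10}$$

Under **N**, put $\mu=\mathbb E[X_\Lambda\mid\mathcal F_{\Lambda^c}]$ and $\xi=X_\Lambda-\mu$. Then $\xi$ is Gaussian, possibly degenerate, and independent of $\mathcal F_{\Lambda^c}$. A nontrivial relation $\langle z,W\rangle+\langle z',\mu\rangle=0$ would make $\langle z,W\rangle+\langle z',X_\Lambda\rangle$ confined to $\Lambda$. Hence the Gaussian vector $(W,\mu)$ has a positive density, and (10) follows.

Under **L**, write

$$X_{I_k}=\mu+A\varepsilon_{I_k},\qquad\mu=\sum_{j<-k}\varepsilon_j\,(a_{i-j})_{i\in I_k},$$

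where $A$ is the lower triangular matrix with entries $a_{i-j}$. The vector $\mu$ is $\mathcal F_{\Lambda^c}$-measurable and independent of $\varepsilon_{I_k}$.

The vectors $(a_{i-j})_{i\in I_k}$, $j<-k$, span $\mathbb R^{I_k}$. Otherwise $(a_j)$ would satisfy a linear recurrence, and its series would be rational. So $\mu$ is an invertible linear image of $2k+1$ innovations plus an independent vector, and it has a positive density.

Condition the assumed inequality on $(W,A^{-1}\mu)$. For almost all $(w,s)$, the integral

$$\int u(w,x)\prod_{j\in I_k}g\big((A^{-1}(w,x))_j-s_j\big)\,dx$$

is at most the same integral for $u'$. Integrating in $s_j$ for $j\notin\Lambda$ removes the corresponding factors.

Now $(A^{-1}(w,x))_\Lambda$ equals $Bx$ plus a linear function of $w$, where $B$ is the $\Lambda\times\Lambda$ block of $A^{-1}$. The matrix $B$ is unit lower triangular. Its entries are coefficients of the formal series $1/\sum a_jz^j$, so it does not depend on $k$. An affine change of $s_\Lambda$ gives (10) with $\xi=B^{-1}\varepsilon_\Lambda$.

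*Step 2.* Let $\gamma$ be the density of the sum of $\xi$ and an independent standard normal vector. It is positive and continuous, and its Fourier transform has no zero.

Put $v_k(t)=v(t^{(k)})$ and $v'_k(t)=v'(t^{(k)})$. Let $\epsilon_k\to0$ bound both $|\log(v_k/v)|$ and $|\log(v'_k/v')|$. By (5), Step 1 applies to $(v_k,e^{2\epsilon_k}v'_k)$ and to $(v'_k,e^{2\epsilon_k}v_k)$. Convolve (10) in $y$ with the standard normal density. For almost all $w$ and all $y$, the integrals

$$\int v_k(w,x)\gamma(x-y)\,dx\quad\text{and}\quad\int v'_k(w,x)\gamma(x-y)\,dx$$

then differ by a factor at most $e^{2\epsilon_k}$. Letting $k\to\infty$, we find that for almost every value $z$ of $X_{\Lambda^c}$,

$$\int v(z,x)\gamma(x-y)\,dx=\int v'(z,x)\gamma(x-y)\,dx\quad\text{for all }y.\tag{11}$$

Fix such a $z$. The left side is bounded in $y$, so the integrals of $v'(z,\cdot)$ over unit balls are bounded. For every continuous, compactly supported $\chi$, the function $(v'-v)(z,\cdot)*\chi$ is therefore bounded. By (11) it is orthogonal to all translates of $\gamma$.

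Wiener's theorem [14, Chapter 9] states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1$. Hence these convolutions vanish, and $v(z,\cdot)=v'(z,\cdot)$ almost everywhere.

It follows that $|\log(v_k/v'_k)|\le2\epsilon_k$ almost everywhere on $\mathbb R^{I_k}$, and so $P$-a.s. Letting $k\to\infty$ gives $v=v'$ $P$-a.s. ∎

### 3.4. Proof of Lemma 2.4

Put $\Phi_i=\Phi\circ\sigma^i$ and $\Phi_S=\prod_{i\in S}\Phi_i$ for finite $S$. By condition 2, $\Phi_S\equiv0$ unless the points of $S$ are more than $R+r$ apart. In that case, for $i\in S$, no factor other than $\Phi_i$ involves $t_{i+\Lambda}$.

Since $\mathbb E[|\Phi|\mid\mathcal F_{\Lambda^c}]=2\mathbb E[\Phi^-\mid\mathcal F_{\Lambda^c}]\le1$, successive conditioning shows that $\Phi_S$ is integrable. Condition 1 then gives

$$\mathbb E[u\,\Phi_S]=0\quad\text{if }u\text{ is bounded and, for some }i\in S,\text{ does not involve }t_{i+\Lambda}.\tag{12}$$

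*The lifetimes.* For a bounded function $u$ of $t_I$, define

$$\mathbb E'u=\mathbb E\Big[u\prod_{i\in D}(1+\alpha\Phi_i)\Big],\tag{13}$$

where $D$ is any finite set containing $I-\Lambda$. Expanding the product and using (12) shows that this does not depend on $D$ and that $\mathbb E'1=1$. The product is positive. By Kolmogorov's theorem, (13) defines a probability $P'$, which is stationary. Taking $I=\{0\}$ and $D=-\Lambda$ gives (6), because all cross terms vanish by condition 2.

*The censoring.* Given $t$, the blocks $i+\Lambda$ with $\Phi_i(t)\ne0$ are disjoint. Under $\kappa'(t,\cdot)$, let these blocks and the remaining sites be independent. Each remaining site has law $G$. The block $i+\Lambda$ has density

$$\frac{1+\Phi_i(t)\,\mathbb 1\{c_j\le\theta\text{ for all }j\in i+\Lambda\}}{1+\alpha\Phi_i(t)}$$

with respect to $G^{\otimes(i+\Lambda)}$. By condition 3, the event in the numerator censors the whole block. Therefore

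$$\pi'_I(t)=\prod_{j\in I}G([t_j,\infty])\prod_{i\in I-\Lambda}(1+\alpha\Phi_i(t))^{-1}>0.$$

It follows that $p'_J(t)$ depends only on the restrictions of $J$ and $t$ to $I_{R+r}$, so **C₂** holds. The assertions about **C₁** and **C₀** follow from the definition of $\kappa'$.

*Equivalence.* Let $u$ be a bounded function of finitely many records $(Y_j,\delta_j)$. Its mean under $\kappa'(t,\cdot)$ is local in $t$. For $D$ large enough, the denominators above cancel against the product in (13), and

$$\mathbb E'u=\sum_{S\subset D}\mathbb E\big[u\,\Phi_S\,\mathbb 1\{C_j\le\theta\text{ for all }j\in S+\Lambda\}\big].$$

On the right, $C$ is i.i.d. with law $G$ and independent of $T$. Wherever the integrand is nonzero, the records in $S+\Lambda$ equal $(C_j,0)$, and we substitute these values in $u$. Conditionally on $C$, (12) then shows that every term with $S\ne\emptyset$ vanishes. The remaining term is $\mathbb Eu$. ∎

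### 3.5. Proofs of Theorems 2.1 and 2.2

Under **L**, $P$ is ergodic, being a factor of an i.i.d. sequence. For equivalent models, Lemmas 2.1 and 2.3 give $q_\Lambda=q'_\Lambda$ a.s. for every finite $\Lambda$. Lemma 2.2 then proves Theorem 2.2.

Now assume **N**, and let $\varrho$ be the spectral measure. For $Z=\sum z_jX_j$, put $z(\omega)=\sum z_je^{\mathrm ij\omega}$ and

$$h_k=\operatorname{Cov}(Z,X_k)=\int z(\omega)e^{-\mathrm ik\omega}\varrho(d\omega).$$

The polynomial $z$ has finitely many zeros and $\varrho$ has no atoms. So $Z$ is confined to a finite set $\Lambda$ exactly when $\varrho$ has a density $h(\omega)/(2\pi z(\omega))$, where $h$ is a trigonometric polynomial with frequencies in $\Lambda$.

By the Fejér–Riesz factorization, the rational spectral densities are those of ARMA sequences, and those with constant numerator are those of AR sequences. Thus $X$ is ARMA if and only if some sum is confined to a finite set. It is AR if and only if some sum is confined to $\{0\}$.

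*Sufficiency.* In case (iii), apply Lemmas 2.1, 2.3 and 2.2 as above.

In case (ii), Lemmas 2.1 and 2.3 give $q_{\{0\}}=q'_{\{0\}}$ a.s. Under **C₁**,

$$q_\Lambda=\prod_{i\in\Lambda}q_{\{0\}}\circ\sigma^i,\tag{14}$$

so Lemma 2.2 applies.

In case (i), $\Phi=v'-1$ is an integrable function of $X_0$ with $\mathbb E[\Phi\mid X_j,\ j\ne0]=0$. Choose $k\ne0$ with $\rho=\operatorname{Cov}(X_0,X_k)\ne0$. For all real $s$,

$$0=\mathbb E[\Phi e^{\mathrm isX_k}]=e^{-s^2(1-\rho^2)/2}\,\mathbb E[\Phi e^{\mathrm is\rho X_0}].$$

Hence $\Phi=0$, and (14) and Lemma 2.2 apply again.

*Necessity.* Take $Z$ confined to a finite set in case (iii), $Z$ confined to $\{0\}$ in case (ii), and $Z=X_0$ in case (i). Let $\Lambda$ be the support of $h=(h_k)$. It is nonempty because $\operatorname{Var}Z>0$. Choose $r=R$ so that $I_R$ contains $\Lambda$ and all indices occurring in $Z$, with $R=0$ in case (i).

Since censoring has positive probability, there is a $\theta$ with $G([0,\theta])>0$ and $\mathbb P(T_0>\theta)>0$. The set $\{\Psi>\theta\}$ contains a half-line. Choose bounded open intervals $A_j$, $j\in I_R$, such that the sets $A_j\cup(A_j+h_j)$ are pairwise disjoint and lie in this half-line. Take them short enough that $A_j\cap(A_j+h_j)=\emptyset$ for $j\in\Lambda$. Put

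$$b(x)=\tfrac12\prod_{j\in I_R}\mathbb 1_{A_j}(x_j),\qquad\Phi=b(X-h)\,e^{Z-\operatorname{Var}(Z)/2}-b(X).$$

As a function of $t_{I_R}$, $\Phi$ is set to zero when a coordinate is outside the range of $\Psi$. The Gaussian shift formula gives, for bounded $u$,

$$\mathbb E[\Phi\,u(X)]=\mathbb E\big[b(X)\{u(X+h)-u(X)\}\big].\tag{15}$$

This proves condition 1 of Lemma 2.4. Conditions 2 and 3 follow from the choice of the intervals.

Fix $j_0\in\Lambda$ and let $\varphi$ be the indicator of $\Psi(A_{j_0})$. By (15), the sum in (6) equals $-\mathbb Eb(X)<0$. Thus the equivalent model has $F'\ne F$.

It remains to describe $P'$. Expand (13) and apply (15) once for each factor $\Phi_i$. The term indexed by $S$ becomes

$$\alpha^{|S|}\,\mathbb E\Big[\prod_{i\in S}b(\sigma^iX)\cdot\Big(\prod_{i\in S}\nabla_i\Big)u(X)\Big],\qquad\nabla_iu(x)=u(x+\sigma^{-i}h)-u(x).$$

Summing over $S$ shows that $P'$ is the law of $(\Psi(X'_j))_j$, where

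$$X'=X+\sum_i\mathbb 1\{U_i\le\alpha b(\sigma^iX)\}\,\sigma^{-i}h$$

and the $U_i$ are i.i.d. uniform, independent of $X$. This is a finite-window function of $(X,U)$. ∎

### 3.6. Proof of Theorem 2.3

Suppose that $P$ is locally complete, and take two equivalent models satisfying **C₁**. By Lemma 2.1 with $\Lambda=\{0\}$, the function $v'-v$ is local, integrable, bounded below and conditionally centred. It therefore vanishes. Formula (14) and Lemma 2.2 give $P'=P$.

Conversely, let $\Phi$ be a nonzero function violating local completeness. We may assume that $\Phi\ge-1/2$ and that it depends on $t_{I_R}$ with $R\ge2$. Consider the events

$$A=\{T_j\in A_j,\ 0<|j|\le R\},$$

where the $A_j$ are pairwise disjoint open intervals with rational endpoints. They form a countable family stable under intersection. They cover the set on which these coordinates are distinct, which has probability one, and they generate its Borel sets. Since $\Phi\ne0$, there are such an $A$ and a bounded $\varphi$ with $\mathbb E[\Phi\mathbb 1_A\varphi(T_0)]\ne0$.

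Apply Lemma 2.4 to $\Phi\mathbb 1_A$, with $\Lambda=\{0\}$, $r=0$, $\theta=0$ and a law $G$ with an atom at $0$ and unbounded support. Conditions 1 and 3 are immediate.

For $0<|d|\le R$, there is a $j$ such that $j$ and $j+d$ both lie in $I_R\setminus\{0\}$. If $t$ and $\sigma^dt$ were both in $A$, then $t_{j+d}\in A_j\cap A_{j+d}$, which is impossible. So condition 2 holds, and (6) gives $F'\ne F$. ∎

### 3.7. Proof of Theorem 2.4

*The estimator.* Let $\mathcal M_M$ be the set of models satisfying $\mathbf C_e$ (with $m\le M$ if $e=1$), satisfying **D₃** with constant $M$, and such that

$$f\le M,\qquad|f(x)-f(y)|\le M|x-y|^{1/M},\qquad\mathbb ET_0^2\le M.$$

The true model belongs to some $\mathcal M_{M_0}$.

Choose sets $E_l\subset\{0,\dots,l\}$ and continuous functions $u_l:(0,\infty)^{E_l}\to[0,1]$, for $l\ge1$. Do this so that, for each nonempty finite $E\subset\{0,1,\dots\}$, the functions $u_l$ with $E_l=E$ determine finite measures. Put

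$$\zeta_{l,i}=u_l(Y_{i+E_l})\prod_{j\in i+E_l}\delta_j,\qquad\Delta_n(P',\kappa')=\sum_{l\ge1}2^{-l}\Big|\frac1n\sum_{i=1}^{n-l}\zeta_{l,i}-\mathbb E'[u_l\pi'_{E_l}]\Big|.$$

In each $\mathcal M_M$ fix a countable list of models whose moment vectors $(\mathbb E'[u_l\pi'_{E_l}])_l$ are dense, in the product topology, among those of $\mathcal M_M$. Let $\hat M$ be the least $M$ whose list contains a model with $\Delta_n<1/\log n$. Let $\hat f_n$ be the marginal density of the first such model. If there is none, put $\hat f_n=0$.

*Step 1: the true model fits.* Write $E=E_l$. Let $k\ge4(l+M_0)$ and $s=\lfloor k/4\rfloor$. Factor $\pi_E$ into terms $p^i_J$, adding sites from left to right. In each factor, replace by $1$ the lifetimes at distance more than $s$ from $i$, and call the resulting product $\tilde\pi$. Then

$$|\pi_E-\tilde\pi|\le(l+1)\psi(s),\qquad|\pi_{E\cup(k+E)}-\tilde\pi\cdot(\tilde\pi\circ\sigma^k)|\le2(l+1)\psi(s).$$

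The function $u_l\tilde\pi$ takes values in $[0,1]$ and depends on $T_{-s},\dots,T_{l+s}$. Since $k-2s-l\ge s$,

$$|\operatorname{Cov}(\zeta_{l,0},\zeta_{l,k})|\le4(l+1)\psi(s)+\beta(s).$$

By **D₂** and **D₃**, $\mathbb E\Delta_n(P,\kappa)=\mathcal O(n^{-a})$ for some $a>0$.

Take $n_j=j^L$ with an integer $L>2/a$. Then $\sum_j(\log n_j)\,\mathbb E\Delta_{n_j}<\infty$. Also, for $n_j\le n\le n_{j+1}$,

$$|\Delta_n-\Delta_{n_j}|\le(n-n_j)/n=\mathcal O(1/j).$$

Hence $\Delta_n(P,\kappa)=o(1/\log n)$ a.s. On this event, $\hat M\le M_0$ eventually, and the moments of the selected models converge to the true moments.

*Step 2: compactness.* Take any subsequence of the selected models. After further extraction, $\hat M$ is a constant $M$.

The marginals are tight in $(0,\infty)$, so we may assume that the lifetime laws converge weakly to a stationary $P'$. The densities are uniformly bounded and uniformly Hölder. By the moment bound, they tend to zero at infinity uniformly. By the Arzelà–Ascoli theorem we may assume that they converge uniformly on $(0,\infty)$. The limit is the marginal density of $P'$.

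By **D₃**, for each $J$ the functions $p_J$ of these models are equicontinuous for the product topology. A diagonal extraction makes them converge uniformly on compact sets, to limits that are positive and satisfy **D₃**. Let $\pi'_I$ be the corresponding limits of the $\pi_I$.

For each $t$, the numbers $\pi'_I(t)$ are the product moments of a law on the compact space $\{0,1\}^{\mathbb Z}$. Setting $C_i=\infty$ at the ones and $C_i=0$ at the zeros defines a mechanism $\kappa'$ satisfying $\mathbf C_e$. Tightness and uniform convergence on compact sets allow us to pass to the limit in the moments. By Step 1, $(P',\kappa')$ has the same complete-case measures (7) as the true model.

*Step 3: identification of the limit.* Modify the true mechanism by putting $C_i=\infty$ when $\delta_i=1$ and $C_i=0$ otherwise. This preserves $\mathbf C_e$ and the $\pi_I$.

For $\{0,\infty\}$-valued censoring, the complete-case measures determine the law of the records by inclusion and exclusion. The modified true model is thus equivalent to $(P',\kappa')$, and so $P'=P$. Every subsequence of $(\hat f_n)$ therefore has a further subsequence converging uniformly to $f$. This proves (3). ∎

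### 3.8. Proof of Proposition 2.1

(a) Let $\lambda$ be the marginal law of $V$ and $Q$ its transition density. Given $T=t$, the event $\{\delta_j=1\}$ has the form $\{V_j\in A_j\}$ with $\lambda(A_j)>0$. For $j\notin J\cup\{0\}$, replace $A_j$ by the whole space. Then

$$p_J(t)=\int_{A_0}\ell_-\ell_+\,d\lambda\Big/\int\ell_-\ell_+\,d\lambda .$$

Here $\ell_-$ is obtained from the constant $1$ by applying, for $j=\dots,-2,-1$, the operators $u\mapsto\int_{A_j}u(y)Q(y,\cdot)\lambda(dy)$. The function $\ell_+$ is obtained likewise from the right, with the transposed kernel.

In Hilbert's projective metric $\operatorname{osc}\log(u/u')$, the image of each operator has diameter at most $4\log(1/\epsilon)$. By Birkhoff's theorem [1], a positive operator whose image has diameter $d$ contracts this metric by the factor $\tanh(d/4)$. If two pairs $(J,t)$ agree on $I_k$, with $k\ge m$, they share $A_0$ and the last $k-m$ operators on each side. Hence $\psi(k)$ decreases geometrically.

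(b) Let $\Phi$ be an integrable function of $t_{I_R}$ with $\mathbb E[\Phi\mid T_j,\ j\ne0]=0$. Choose $k>R$ as in the statement, and put $\mathcal G=\sigma(T_j:j<k,\ j\ne0)$. For $A\in\mathcal G$ and real $s$,

$$0=\mathbb E[\Phi\mathbb 1_Ae^{\mathrm is\Xi(T_k)}]=\mathbb E[\Phi\mathbb 1_Ae^{\mathrm isH_k}]\;\mathbb Ee^{\mathrm is\varepsilon_k}.$$

The first factor on the right vanishes on a dense set, hence everywhere. So $\mathbb E[\Phi\mid\mathcal G,H_k]=0$. Since $\Phi$ is measurable with respect to $\mathcal G$ and $H_k$, it vanishes a.s.

(c) For a chain of order $d$ and bounded $\varphi$, the conditional expectation $\mathbb E[\varphi(T_0)\mid T_j,\ j\ne0]$ depends only on the $T_j$ with $0<|j|\le d$. Subtracting it from $\varphi(T_0)$ gives a bounded, local, conditionally centred function. If $\varphi$ is injective, this function is nonzero because $T_{I_d}$ has a density. ∎
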